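# A SHORT CONVERGENCE ANALYSIS OF A CONSTRAINTS IDENTIFICATION-BASED QP-FREE ALGORITHM, WITH A CORRECTION TO ITS RATE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the feasible QP-free algorithm of Zhou, He and Wang for inequality constrained minimization. Their global convergence theorem is proved under its original assumptions (a compact level set, linearly independent active gradients, and bounded, uniformly positive definite Hessian estimates). One inequality between consecutive KKT residuals replaces the case analysis. Their superlinear convergence theorem is false as printed, as two examples show, and we give a short proof of a corrected version. At a quasi-regular limit, with the Dennis–Moré condition imposed on the first trial direction, the rate is two-step superlinear for every admissible correction exponent $\eta\in(2,3)$. It is one-step superlinear if $\eta\le(1+\sqrt{13})/2$, and this bound is sharp. Raising another exponent of the algorithm from 3 to 6 removes the restriction on $\eta$. Strict complementarity is not assumed.

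*Mathematics subject classification:* 90C30, 65K10.

*Key words:* QP-free method, Working set, Global convergence, Superlinear convergence, Counterexample.

## 1. Introduction

Let $f:R^n\to R$ and $c:R^n\to R^m$ be twice continuously differentiable. We study the problem

$$\min\ f(x)\qquad\text{subject to}\qquad c(x)\le 0. \tag{1.1}$$

Its feasible set is $\mathcal F$, and $I=\{1,\dots,m\}$.

QP-free methods compute their directions from a few linear systems with one coefficient matrix. The feasible method of Panier, Tits and Herskovits [2] involves all constraints in these systems, as does that of Qi and Qi [3]. Yang, Li and Qi [4] keep only a working set, selected by the identification technique of Facchinei, Fischer and Kanzow [5]. Zhou, He and Wang [1] select the working set from the residual of the preceding iteration, which saves the evaluation of a multiplier function. A related active set method appears in [6].

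Two theorems are stated in [1]. Theorem 3.11 says that all accumulation points are KKT points. Theorem 4.14 says that the rate is Q-superlinear without strict complementarity. The proofs, which are the only ones we know for this algorithm, take twenty-seven lemmas. Many of these separate subsequences according to the type of step and to whether the current and previous working sets are empty. Our analysis takes seven lemmas and quotes no convergence result. Its main points are as follows.

(a) *Theorem 3.11 of [1] is proved in full.* The KKT residuals satisfy $r_k\le C\sqrt{r_{k-1}}$, so the outdated residual still selects an adequate working set. Each iteration therefore lowers $f$ by a constant times a fixed power of $r_k$, and summation finishes the proof.

(b) *Theorem 4.14 of [1] cannot be proved as printed.* The proof of Lemma 4.8 there uses the estimate $A_k=o(\|x^k-x^*\|^2)$ for a perturbation $A_k$ that depends on the previous multiplier. It also applies the Dennis–Moré condition to a trial direction that may be rejected. Each of these gaps leads to a counterexample.

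(c) *A corrected rate theorem is proved.* We keep quasi-regularity, impose the Dennis–Moré condition on the trial direction, and allow any exponent $p\ge3$ in $A_k$, where [1] has $p=3$. The rate is then two-step superlinear, and it is one-step superlinear if $\eta(\eta-1)\le p$. The idea is that a slow iteration is followed by a fast one, and under this inequality the fast iterations perpetuate themselves.

Several ingredients are borrowed. The algorithm and the descent identity in Lemma 2.3 come from [1]. The error bound at a quasi-regular point and its use for identification come from [5], and the argument for convergence of the whole sequence is a variant of one in [7]. Lemma 4.3 follows the usual Dennis–Moré [8] and second-order correction [2] arguments. Failures of the one-step primal rate are known for reduced Hessian methods [9, 10] and for stabilized SQP [11].

Section 2 states the algorithm and its basic estimates. Sections 3 and 4 treat global convergence and the rate. Section 5 contains the counterexamples, and Section 6 concludes.

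We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. The matrix $\nabla c_J(x)$ has columns $\nabla c_i(x)$, $i\in J$. Minima, maxima and inequalities of vectors are componentwise. A multiplier indexed by a subset of $I$ is identified with its extension by zero. The letters $C$ and $\gamma$ denote positive constants, independent of $k$, which may change between occurrences.

## 2. Algorithm

For $z=(x,\lambda)$ put

$$L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \Phi(z)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-c(x),\lambda\}\end{pmatrix}.$$

The zeros of $\Phi$ are the KKT points of (1.1). Let $z^k=(x^k,\lambda^k)$ and $r_k=\|\Phi(z^k)\|$. Given a working set $I_k$, abbreviate

$$g_k=\nabla f(x^k),\qquad N_k=\nabla c_{I_k}(x^k),\qquad c^k=c_{I_k}(x^k).$$

All linear systems have the form

$$\begin{pmatrix}H_k&N_k\\N_k^T&0\end{pmatrix}\begin{pmatrix}d\\ \lambda\end{pmatrix}=\begin{pmatrix}-g_k\\ v\end{pmatrix}. \tag{2.1}$$

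**Algorithm 2.1.**

**(S.0)** Choose $\sigma,\sigma_1,\alpha,\beta,\delta\in(0,1)$, $u\in(0,\frac12)$, $\eta\in(2,3)$, $p\ge3$ and $\varepsilon_0,w_0,M>0$. Choose $x^0=x^1$ with $c(x^1)<0$, and a symmetric positive definite $H_1$. Set $\lambda^0=0$ and $k=1$.

**(S.1)** Find the first $j\in\{0,1,\dots\}$ for which

$$J=\{i\in I\mid c_i(x^k)>-\sigma^j\varepsilon_0\min\{\sqrt{r_{k-1}},M\}\}$$

is empty or satisfies $\det(\nabla c_J(x^k)^T\nabla c_J(x^k))\ge\sigma_1^jw_0$. Set $I_k=J$ and $\varepsilon_k=\sigma^j\varepsilon_0$.

**(S.2)** Put $\hat\lambda^k=\max\{\lambda^{k-1}_{I_k},0\}$ and

$$A_k=\|g_k+N_k\hat\lambda^k\|^p+\|c^k\|^p\qquad(A_k=0\text{ if }I_k=\emptyset).$$

Let $(d^{k0},\lambda^{k0})$ solve (2.1) with $v=-c^k-A_k\mathbf 1$, and test whether

$$g_k^Td^{k0}\le-\delta(d^{k0})^TH_kd^{k0},\qquad\|c^k\|\le\sqrt{\|d^{k0}\|},\qquad\lambda^{k0}\ge-\sqrt{\|d^{k0}\|}\,\mathbf 1. \tag{2.2}$$

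*Newton step, if (2.2) holds.* Let $(d^{k1},\lambda^{k1})$ solve (2.1) with

$$v=N_k^Td^{k0}-c_{I_k}(x^k+d^{k0})-\|d^{k0}\|^\eta\mathbf 1 .$$

Set $d^k=d^{k0}$, $\lambda^k=\lambda^{k0}$ and $\bar d^k=d^{k1}$.

*Fallback step, otherwise.* Let $(d^{k2},\lambda^{k2})$ solve (2.1) with $v=0$, and put

$$\mu^k=\min\{-c^k,\lambda^{k2}\},\qquad q_k=-g_k^Td^{k2}+(\lambda^{k2})^T\mu^k,\qquad B_k=\frac{\alpha q_k}{1+\|\lambda^{k2}\|_1}.$$

Let $(d^k,\lambda^k)$ solve (2.1) with $v=\mu^k-B_k\mathbf 1$, and set $\bar d^k=d^k$.

**(S.3)** If $r_k=0$, stop. If $\|\bar d^k-d^k\|>\|d^k\|$, reset $\bar d^k=d^k$.

**(S.4)** With $x(t)=x^k+td^k+t^2(\bar d^k-d^k)$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x(t))\le f(x^k)+ut\,g_k^Td^k,\qquad c(x(t))<0. \tag{2.3}$$

**(S.5)** Set $x^{k+1}=x(t_k)$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to (S.1).

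**Remark.** For $p=3$ this is Algorithm 2.1 of [1]. If $I_k=\emptyset$, then (2.2) holds, $d^k=\bar d^k=-H_k^{-1}g_k$ and $\lambda^k=0$. Hence the separate branch of [1] for an empty working set is a Newton step with empty blocks.

The following assumptions, taken from [1], are in force from now on.

**Assumption A1.** The set $\mathcal L=\{x\in\mathcal F\mid f(x)\le f(x^0)\}$ is compact.

**Assumption A2.** The gradients of the active constraints are linearly independent at each point of $\mathcal F$.

**Assumption A3.** There are $C_1,C_2>0$ with $C_1\|d\|^2\le d^TH_kd\le C_2\|d\|^2$ for all $k$ and $d$.

The next three lemmas concern any iteration reached with $x^1,\dots,x^k\in\mathcal L$.

**Lemma 2.1.** *Step (S.1) is finite, and $\bar\varepsilon\le\varepsilon_k\le\varepsilon_0$ for a constant $\bar\varepsilon>0$. The matrix in (2.1) has a uniformly bounded inverse, and the solution of (2.1) satisfies*

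$$\|d\|+\|\lambda-\nu\|\le C(\|g_k+N_k\nu\|+\|v\|)\qquad\text{for all }\nu\in R^{|I_k|}. \tag{2.4}$$

*The quantities $d^k,\lambda^k,\hat\lambda^k,r_k$, and in fallback steps $d^{k2},\lambda^{k2},q_k$, are uniformly bounded.*

*Proof.* By A1 and A2 there is a $\psi>0$ such that

$$\det(\nabla c_J(x)^T\nabla c_J(x))+\max_{i\in J}|c_i(x)|\ge2\psi$$

for all $x\in\mathcal L$ and all nonempty $J\subseteq I$. So (S.1) ends at the latest when $\sigma^j\varepsilon_0M\le\psi$ and $\sigma_1^jw_0\le\psi$. This bounds $\varepsilon_k$ and $\det(N_k^TN_k)$ away from zero. By A3, the matrices in (2.1) of each size then lie in a compact set of nonsingular matrices. Since $(d,\lambda-\nu)$ solves the system with right-hand side $(-g_k-N_k\nu,v)$, we obtain (2.4).

In a Newton step, (2.2) gives $\|d^k\|\le\|g_k\|/(\delta C_1)$. Thus $v=N_k^Td^k$ is bounded, and so is $\lambda^k$ by (2.4) with $\nu=0$. In a fallback step, the same estimate bounds $(d^{k2},\lambda^{k2})$, hence $\mu^k$, $q_k$ and $B_k$, and hence $(d^k,\lambda^k)$. The bounds on $\hat\lambda^k$ and $r_k$ follow. ∎

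Define

$$\Delta_k(\nu)=\|g_k+N_k\nu\|+\|c^k\|,\qquad a_k=\Delta_k(\hat\lambda^k).$$

**Lemma 2.2.** *For every $\nu\ge0$ in $R^{|I_k|}$,*

$$\begin{aligned}\|d^{k0}\|+\|\lambda^{k0}-\nu\|&\le C(\Delta_k(\nu)+A_k),\\ \|d^k\|+\|\lambda^k-\nu\|&\le C\Delta_k(\nu)\quad\text{in a fallback step}.\end{aligned}\tag{2.5}$$

*Consequently, in either type of step,*

$$\|\lambda^k-\hat\lambda^k\|+r_k\le Ca_k. \tag{2.6}$$

*Proof.* The first line of (2.5) is immediate from (2.4). Since $-c^k\ge0$ and $\nu\ge0$, every $\lambda\in R^{|I_k|}$ satisfies

$$\|\min\{-c^k,\lambda\}\|\le\|c^k\|+\|\lambda-\nu\|. \tag{2.7}$$

In a fallback step, (2.4) gives $\|d^{k2}\|+\|\lambda^{k2}-\nu\|\le C\Delta_k(\nu)$. By (2.7), $\|\mu^k\|\le C\Delta_k(\nu)$, and therefore $|B_k|\le C(\|d^{k2}\|+\|\mu^k\|)\le C\Delta_k(\nu)$. Another use of (2.4) proves the second line.

Now take $\nu=\hat\lambda^k$. As $A_k\le a_k^p\le Ca_k$, both types of step satisfy $\|d^k\|+\|\lambda^k-\hat\lambda^k\|\le Ca_k$. Moreover $\nabla_xL(z^k)=-H_kd^k$, and $\lambda^k$ vanishes outside $I_k$, so

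$$r_k^2=\|H_kd^k\|^2+\|\min\{-c^k,\lambda^k_{I_k}\}\|^2. \tag{2.8}$$

Together with (2.7), this gives (2.6). ∎

**Lemma 2.3.** *In either type of step,*

$$g_k^Td^k\le-\gamma r_k^{p+1},\qquad c^k+N_k^Td^k\le-\gamma r_k^{p+1}\mathbf 1. \tag{2.9}$$

*Proof.* As $r_k$ is bounded, it suffices to obtain each inequality with some positive exponent not exceeding $p+1$.

In a Newton step, (2.2) and (2.8) give $r_k\le C\sqrt{\|d^k\|}$, whence $-g_k^Td^k\ge\delta C_1\|d^k\|^2\ge\gamma r_k^4$. Also $c^k+N_k^Td^k=-A_k\mathbf 1$. If $I_k\ne\emptyset$, then $A_k\ge2^{1-p}a_k^p\ge\gamma r_k^p$ by (2.6).

In a fallback step, $N_k^Td^{k2}=0$ implies

$$-g_k^Td^{k2}=(d^{k2})^TH_kd^{k2}=(d^{k2})^TH_kd^k .$$

Since $\lambda_i^{k2}\mu_i^k\ge(\mu_i^k)^2$, we get $q_k\ge C_1\|d^{k2}\|^2+\|\mu^k\|^2$. Hence (2.4) with $\nu=\lambda^{k2}$ gives $\|d^k\|+\|\lambda^k-\lambda^{k2}\|\le C\sqrt{q_k}$, and (2.8) gives $r_k\le C\sqrt{q_k}$. Finally,

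$$-g_k^Td^k=(H_kd^{k2}+N_k\lambda^{k2})^Td^k=q_k-B_k\mathbf 1^T\lambda^{k2}\ge(1-\alpha)q_k,$$

$$c^k+N_k^Td^k=c^k+\mu^k-B_k\mathbf 1\le-B_k\mathbf 1\le-\gamma q_k\mathbf 1 .\qquad ∎$$

If $r_k>0$, then $g_k^Td^k<0$ by (2.9). Since $c(x^k)<0$, the line search is finite and returns a strictly feasible point of $\mathcal L$. By induction we obtain the following.

**Proposition 2.4.** *Under A1–A3, Algorithm 2.1 is well defined, and $f$ decreases strictly along its iterates.*

## 3. Global Convergence

The algorithm can stop only at a KKT point, so suppose that it does not stop. Then $r_k>0$ for all $k\ge1$. By (S.3), (2.8) and A3,

$$\|x^{k+1}-x^k\|\le2\|d^k\|\le Cr_k. \tag{3.1}$$

**Lemma 3.1.** *For all $k\ge2$, $\ \|z^k-z^{k-1}\|+r_k\le C\sqrt{r_{k-1}}$.*

*Proof.* Put $r=r_{k-1}$. The left side is bounded, so we may assume that $r$ is below a small fixed constant. The definition of $r$ gives $\lambda_i^{k-1}\ge-r$ for all $i$. For $i\notin I_k$, step (S.1) and (3.1) give

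$$-c_i(x^{k-1})\ge-c_i(x^k)-Cr\ge\bar\varepsilon\sqrt r-Cr>r .$$

For these $i$, the inequality $|\min\{-c_i(x^{k-1}),\lambda_i^{k-1}\}|\le r$ forces $|\lambda_i^{k-1}|\le r$. Hence $\|\hat\lambda^k-\lambda^{k-1}\|\le Cr$, and

$$\|g_k+N_k\hat\lambda^k\|=\|\nabla_xL(x^k,\hat\lambda^k)\|\le\|\nabla_xL(z^{k-1})\|+Cr\le Cr .$$

Step (S.1) also gives $\|c^k\|\le C\sqrt r$. Thus $a_k\le C\sqrt r$, and the claim follows from (2.6) and (3.1). ∎

For $p=3$, the next result contains Theorem 3.11 of [1].

**Theorem 3.2.** *Under A1–A3, Algorithm 2.1 either stops at a KKT point, or generates a bounded sequence $\{z^k\}$ with*

$$\sum_kr_k^{2p+2}<\infty,\qquad z^k-z^{k-1}\to0 .$$

*In the second case, every accumulation point of $\{z^k\}$ is a KKT point of (1.1).*

*Proof.* Let $k\ge2$ and $s=r_k^{p+1}$. For $i\notin I_k$, Lemma 3.1 and the boundedness of $r_k$ give

$$c_i(x^k)\le-\bar\varepsilon\min\{\sqrt{r_{k-1}},M\}\le-\gamma r_k\le-\gamma s .$$

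The search arcs stay in a fixed bounded set. By Taylor's formula and (2.9), for $0\le t\le1$,

$$\begin{aligned}f(x(t))-f(x^k)-ut\,g_k^Td^k&\le-(1-u)\gamma st+Ct^2,\\ c_i(x(t))&\le(1-t)c_i(x^k)-\gamma st+Ct^2&&(i\in I_k),\\ c_i(x(t))&\le-\gamma s+Ct&&(i\notin I_k).\end{aligned}$$

So (2.3) holds for all $t\in(0,\gamma's]$, where $\gamma'>0$ is independent of $k$ and $\gamma's\le1$. Therefore $t_k\ge\beta\gamma's$, and

$$f(x^k)-f(x^{k+1})\ge\gamma r_k^{2p+2}.$$

Since $f$ is bounded on $\mathcal L$, the series converges and $r_k\to0$. Lemma 3.1 and the continuity of $\Phi$ give the remaining claims. ∎

## 4. Rate of Convergence

Let $z^*=(x^*,\lambda^*)$ be an accumulation point of an infinite sequence $\{z^k\}$, and put

$$W=\nabla_{xx}^2L(z^*),\quad I_0=\{i\mid c_i(x^*)=0\},\quad I_0^+=\{i\mid\lambda_i^*>0\},\quad e_k=\|x^k-x^*\|.$$

Each $e_k$ is positive, because $f(x^k)$ decreases strictly to $f(x^*)$. As in [1], we assume that $z^*$ is quasi-regular.

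**Assumption A4.** The matrix $\begin{pmatrix}W&\nabla c_S(x^*)\\ \nabla c_S(x^*)^T&0\end{pmatrix}$ is nonsingular whenever $I_0^+\subseteq S\subseteq I_0$.

The last assumption printed in [1] is the following.

**Assumption A5.** $\|(H_k-W)d^k\|=o(\|d^k\|)$.

Example 5.2 shows that A5 is insufficient. We use instead the condition on which the proof of Lemma 4.8 in [1] relies.

**Assumption A5′.** $\|(H_k-W)d^{k0}\|=o(\|d^{k0}\|)$.

The two conditions agree on Newton steps, and both hold if $H_k\to W$. The Lipschitz continuity of second derivatives assumed in [1] is not needed.

**Lemma 4.1.** *Under A1–A4, $z^k\to z^*$, and $I_k=I_0$ for all large $k$.*

*Proof.* For $z$ near $z^*$, the set $S=\{i\mid\lambda_i>-c_i(x)\}$ lies between $I_0^+$ and $I_0$. We have $\|\Phi(z)\|=\|\Phi_S(z)\|$, where

$$\Phi_S(z)=(\nabla_xL(z),\,c_S(x),\,\lambda_{I\setminus S}).$$

Each of these finitely many $C^1$ maps vanishes at $z^*$ and, by A4, has a nonsingular Jacobian there. Hence there is a $\tau>0$ such that

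$$\|z-z^*\|\le C\|\Phi(z)\|\qquad\text{if }\|z-z^*\|\le2\tau. \tag{4.1}$$

Let $k$ be large and $\|z^{k-1}-z^*\|\le\tau$. Theorem 3.2 gives $\|z^k-z^*\|\le2\tau$, and then (4.1) gives $\|z^k-z^*\|\le Cr_k\le\tau$. So the sequence stays in this ball and converges to $z^*$.

For $i\in I_0$ and large $k$, (3.1) and (4.1) yield

$$-c_i(x^k)\le Ce_k\le Cr_{k-1}<\bar\varepsilon\sqrt{r_{k-1}},$$

so $i\in I_k$. For $i\notin I_0$, we have $c_i(x^k)\to c_i(x^*)<0$, while the threshold in (S.1) tends to zero. ∎

From now on $k$ is so large that $I_k=I_0$. Then $\Delta_k(\lambda^*)=O(e_k)$. Substituting $g_k=\nabla_xL(x^k,\lambda^*)-N_k\lambda^*$ gives

$$g_k^Td^{k0}=\nabla_xL(x^k,\lambda^*)^Td^{k0}+(\lambda^*)^T(c^k+A_k\mathbf 1). \tag{4.2}$$

Since $\|\hat\lambda^{k+1}-\lambda^*\|\le\|\lambda^k-\lambda^*\|$, we also have

$$A_{k+1}\le C(e_{k+1}+\|\lambda^k-\lambda^*\|)^p. \tag{4.3}$$

**Lemma 4.2.** *Under A1–A4, $e_{k+1}=O(e_k)$ and $A_{k+1}=O(e_k^p)$.*

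*Proof.* By (3.1) and (4.3), it suffices to show $\|d^k\|+\|\lambda^k-\lambda^*\|=O(e_k)$. This follows from (2.5) with $\nu=\lambda^*$, provided that $A_k=O(e_k)$ in Newton steps.

In such a step $d^{k0}$ is bounded and the left side of (4.2) is nonpositive. Hence $A_k\|\lambda^*\|_1=O(e_k)$, which settles the case $\lambda^*\ne0$. If $\lambda^*=0$, then (2.2) gives $\|d^{k0}\|\le C\|g_k\|=O(e_k)$, and so $A_k\mathbf 1=-c^k-N_k^Td^{k0}=O(e_k)$. ∎

For $\theta>0$, let $G$ be the set of indices $k$ such that

$$A_k\le\theta e_k^{\eta-1},\qquad c^k+A_k\mathbf 1\le e_k^\eta\mathbf 1. \tag{4.4}$$

**Lemma 4.3.** *Under A1–A4 and A5′, $\theta$ can be chosen so that every large $k\in G$ is a Newton step with $t_k=1$, and, as $k\to\infty$ in $G$,*

$$e_{k+1}+\|\lambda^k-\lambda^*\|=o(e_k),\qquad c_i(x^{k+1})\le-\tfrac12e_k^\eta\quad(i\in I_0). \tag{4.5}$$

*Proof.* All asymptotic statements refer to $k\in G$. Write

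$$y=x^k-x^*,\quad e=e_k,\quad d=d^{k0},\quad Q=d^TH_kd,\quad s=-(\lambda^*)^Tc^k\ge0.$$

*The trial direction.* By (4.4), $A_k=o(e)$, and by (2.5), $d=O(e)$. Insert

$$\nabla_xL(x^k,\lambda^*)=Wy+o(e),\qquad c^k=N_k^Ty+o(e),\qquad H_kd=Wd+o(e)$$

into (2.1). The result is

$$W(y+d)+N_k(\lambda^{k0}-\lambda^*)=o(e),\qquad N_k^T(y+d)=o(e).$$

Assumption A4 with $S=I_0$ now gives

$$y+d=o(e),\qquad\lambda^{k0}-\lambda^*=o(e). \tag{4.6}$$

In particular $\|d\|/e\to1$ and $Q\ge\gamma e^2$. Also $y^TWy$ and $-y^TWd$ both equal $Q+o(e^2)$.

*The test.* By (4.2),

$$g_k^Td=-Q-s+A_k\|\lambda^*\|_1+o(e^2). \tag{4.7}$$

The second inequality in (4.4) gives $A_k\|\lambda^*\|_1-s\le\|\lambda^*\|_1e^\eta$. Hence $g_k^Td\le-Q+o(e^2)\le-\delta Q$ for large $k$. The other two conditions in (2.2) hold because $c^k=O(e)$ and $\lambda^{k0}=\lambda^*+o(e)$. So the step is a Newton step.

*Feasibility.* Put $h=d^{k1}-d$. The pair $(h,\lambda^{k1}-\lambda^{k0})$ solves a system with the matrix of (2.1) and right-hand side

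$$\big(0,\ -c_{I_0}(x^k+d)-\|d\|^\eta\mathbf 1\big).$$

Since $c_{I_0}(x^k+d)=-A_k\mathbf 1+O(e^2)$, we get $\|h\|\le C(A_k+e^2)=o(e)$. Thus (S.3) does not reset $\bar d^k$, and $x(1)=x^k+d+h=x^*+o(e)$.

For $i\in I_0$ we have $c_i(x^k+d)+\nabla c_i(x^k)^Th=-\|d\|^\eta$. Therefore, for large $k$,

$$\big|c_i(x(1))+\|d\|^\eta\big|\le C(\|d\|+\|h\|)\|h\|\le C_3(\theta e^\eta+e^3).$$

The constant $C_3$ comes from the bounds on the inverse matrix and on the derivatives of $c$, and does not depend on $\theta$. Choose $\theta=1/(4C_3)$. Since $\eta<3$, for large $k$ we obtain

$$-2e^\eta\le c_i(x(1))\le-\tfrac12e^\eta\qquad(i\in I_0).$$

The remaining constraints are negative near $x^*$.

*Decrease.* Expand $f=L(\cdot,\lambda^*)-(\lambda^*)^Tc$ about $x^*$. As $\eta>2$,

$$f(x(1))=f(x^*)+o(e^2),\qquad f(x^k)=f(x^*)+\tfrac12Q+s+o(e^2).$$

By (4.7), $g_k^Td\ge-Q-s+o(e^2)$. Consequently

$$f(x(1))-f(x^k)-u\,g_k^Td\le-(\tfrac12-u)Q-(1-u)s+o(e^2)<0$$

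for large $k$. Hence $t_k=1$, and (4.5) follows. ∎

**Theorem 4.4.** *Suppose that Algorithm 2.1 generates an infinite sequence, and that A1–A4 and A5′ hold. Then $z^k\to z^*$, and:*

(i) *$\|x^{k+2}-x^*\|=o(\|x^k-x^*\|)$;*

(ii) *if $\eta(\eta-1)\le p$, then $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*The condition in (ii) means $\eta\le(1+\sqrt{13})/2$ when $p=3$. It holds for every $\eta\in(2,3)$ when $p=6$.*

*Proof.* Convergence is Lemma 4.1. Fix $\kappa>0$, and call $k$ *slow* if $e_{k+1}\ge\kappa e_k$. For slow $k$, Lemma 4.2 gives $A_{k+1}=O(e_{k+1}^p)$. Since $p>\eta$ and $c(x^{k+1})<0$, it follows that

$$k+1\in G\quad\text{for every large slow }k. \tag{4.8}$$

(i) For slow $k$, (4.8), (4.5) and Lemma 4.2 give $e_{k+2}=o(e_{k+1})=o(e_k)$. For the other $k$, we have $e_{k+2}\le Ce_{k+1}\le C\kappa e_k$, with $C$ independent of $\kappa$. As $\kappa$ is arbitrary, (i) follows.

(ii) We claim that $k+1\in G$ for every large $k\in G$. This is trivial if $I_0=\emptyset$. Otherwise, (4.5) gives

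$$\tfrac12e_k^\eta\le-c_i(x^{k+1})\le Ce_{k+1}\qquad(i\in I_0),$$

while (4.3) and (4.5) give $A_{k+1}=o(e_k^p)$. Since $p>\eta$, we get $c^{k+1}+A_{k+1}\mathbf 1\le0$. Since $p\ge\eta(\eta-1)$, we get $A_{k+1}=o(e_{k+1}^{\eta-1})$. This proves the claim.

If there were infinitely many slow indices, then (4.8) and the claim would put every large $k$ in $G$. By (4.5), no large $k$ could then be slow, a contradiction. So for each $\kappa$ there are only finitely many slow indices, which is (ii). ∎

## 5. Counterexamples

For $p=3$, Theorem 4.4(ii) differs from Theorem 4.14 of [1] in two respects: it restricts $\eta$, and it uses A5′ in place of A5. We show that neither change can be omitted. Both examples have polynomial data, so they meet the smoothness requirements of [1].

**Example 5.1 (the restriction on $\eta$ is sharp).** Let $\eta(\eta-1)>p$. This includes the values $p=3$, $\eta=2.5$ used in the experiments of [1]. Take

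$$n=m=1,\qquad f(x)=x,\qquad c(x)=x^2-x,\qquad H_k=2+1/k,$$

with any starting point in $(0,1)$. The only KKT point is $(0,1)$, and $W=2$. Assumptions A1–A5 and A5′ all hold. Write $x_k$ for the iterates. By Lemma 4.1, $x_k\to0$ and $I_k=\{1\}$ eventually. We show that $x_{k+1}=o(x_k)$ is impossible.

Suppose that it holds. Let $k$ be large and $x=x_k$, so that $N_k=-(1-2x)$. A fallback step would have

$$d^{k2}=0,\quad\lambda^{k2}\to1,\quad\mu^k\sim x,\quad B_k\sim\tfrac\alpha2x,\quad d^k\sim-(1-\tfrac\alpha2)x,$$

and hence $x_{k+1}\ge(\frac\alpha2-o(1))x$. So all late steps are Newton steps. With $d=d^{k0}$ and $h=d^{k1}-d$,

$$d=\frac{A_k-x+x^2}{1-2x},\qquad h=\frac{d^2+|d|^\eta-A_k}{1-2x}.$$

By (2.2), $-(1+o(1))x\le d\le0$, and therefore $d+h\sim-x$. It follows that

$$x_{k+1}=x+t_k(1-t_k)d+t_k^2\bar d^k\ge(1-t_k-o(1))x .$$

Thus $t_k=1$ and $\bar d^k\sim-x$. A reset in (S.3) would then give $d\sim-x$ and $h=o(x)$, contrary to the condition for a reset. Hence $x_{k+1}=x+d+h$. Feasibility and $\eta<3$ yield

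$$0<-c(x_{k+1})=|d|^\eta+2|d|h-h^2\le2|d|^\eta-2|d|A_k .$$

Consequently

$$x_{k+1}=O(x_k^\eta),\qquad A_k=O(x_k^{\eta-1}). \tag{5.1}$$

In particular, $x+d=(A_k-x^2)/(1-2x)=O(x^{\eta-1})$. By supposition $x_k$ decays faster than any geometric sequence, so $x_k^{\eta-2}=o(1/k)$. The first equation of (2.1) now gives

$$1-\lambda^k=-\frac{2(x+d)+d/k}{1-2x}\sim\frac{x_k}{k}.$$

Therefore

$$A_{k+1}\ge(1-\lambda^k+2x_{k+1}\lambda^k)^p\ge(1+o(1))(x_k/k)^p .$$

On the other hand, (5.1) gives $A_{k+1}=O(x_k^{\eta(\eta-1)})$. Hence $k^{-p}=O(x_k^{\eta(\eta-1)-p})$, which contradicts the decay of $x_k$.

**Example 5.2 (A5 does not suffice for any $\eta$ and $p$).** Let $u<\frac14$ and $w_0\le1$, as in the experiments of [1]. Take

$$n=m=2,\qquad f(x)=\tfrac12x^TWx,\qquad c(x)=-x,\qquad W=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix}.$$

The eigenvalues of $W$ are $\frac12$ and $\frac32$. Assumptions A1, A2 and A4 hold with $z^*=0$.

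If $x=x^k>0$ and $I_k=\{1,2\}$, then $N_k$ is minus the identity, $d^{k2}=0$ and $\mu^k=\lambda^{k2}=Wx$. So the trial direction is $d^{k0}=-x+A_k\mathbf 1$, and the fallback direction is

$$D(x)=-Wx+B(x)\mathbf 1,\qquad B(x)=\frac{\alpha\|Wx\|^2}{1+\|Wx\|_1}.$$

Define a sequence by $x^{k+1}=x^k+D(x^k)$ and $x^1=(3s,s)^T$, where $s>0$ is small. It stays positive, because $x+D(x)=\frac12(x_2,x_1)^T+B(x)\mathbf 1$. The sum $\xi_k$ and the difference $\zeta_k$ of the coordinates of $x^k$ satisfy

$$\xi_{k+1}=\tfrac12\xi_k+2B(x^k),\qquad\zeta_{k+1}=-\tfrac12\zeta_k,\qquad0\le B(x^k)\le C\xi_k^2 .$$

For small $s$ we have $\xi_{k+1}\le\frac34\xi_k$. At each step the ratio $|\zeta_k|/\xi_k$ is multiplied by a factor in $[1-C\xi_k,1]$. It starts at $\frac12$, so for small $s$ it remains in $[\frac14,\frac12]$. Also $\|x^{k+1}\|/\|x^k\|\to\frac12$.

The direction of $x^k$ thus stays away from the eigenvectors of $W$, which are given by $\xi=0$ and $\zeta=0$. If $P_k$ is the orthogonal projector onto $D(x^k)^\perp$, it follows that $\|P_kx^k\|\ge\gamma_0\|x^k\|$, with $\gamma_0>0$ independent of $k$ and of small $s$. Choose

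$$H_k=W+\Lambda P_k,\qquad\Lambda>6/(\delta\gamma_0^2).$$

We check by induction that, for small $s$, the algorithm generates this sequence by fallback steps. For $k\ge2$, the preceding step gives $\lambda^{k-1}=Wx^k$ and $r_{k-1}\ge\|Wd^{k-1}\|\ge\gamma\|x^k\|$. For $k=1$, we have $\lambda^0=0$ and $r_0=\|Wx^1\|$. In both cases $I_k=\{1,2\}$ and $A_k=O(\|x^k\|^p)$. Hence

$$-g_k^Td^{k0}\le\tfrac32\|x^k\|^2<\tfrac14\delta\Lambda\gamma_0^2\|x^k\|^2\le\delta(d^{k0})^TH_kd^{k0}.$$

So (2.2) fails and $d^k=D(x^k)$. The unit step is accepted, because

$$f(x^k+d^k)-f(x^k)\le g_k^Td^k+\tfrac34\|d^k\|^2,\qquad d^k=-g_k+O(\|g_k\|^2),\qquad u<\tfrac14 .$$

This closes the induction. Assumption A3 holds, and $(H_k-W)d^k=0$, so A5 holds too. Nevertheless the convergence is only linear, with ratio $\frac12$.

## 6. Conclusions

Under its original assumptions, the global convergence theorem of [1] follows from the estimate $r_k\le C\sqrt{r_{k-1}}$ and a sufficient decrease inequality. The superlinear convergence theorem of [1] is false as printed. Under A1–A4 and A5′, the unchanged algorithm is two-step superlinear for all $\eta\in(2,3)$, and it is guaranteed to be one-step superlinear exactly when $\eta\le(1+\sqrt{13})/2$. Under the same assumptions, sixth powers in $A_k$ give the one-step rate for all $\eta\in(2,3)$, with no additional linear system. We have not studied the effect of this change on practical performance.

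## References

[1] C.Y. Zhou, G.P. He and Y.L. Wang, A new constraints identification technique-based QP-free algorithm for the solution of inequality constrained minimization problems, *Journal of Computational Mathematics*, **24**:5 (2006), 591–608.

[2] E.R. Panier, A.L. Tits and J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM Journal on Control and Optimization*, **26** (1988), 788–811.

[3] H.D. Qi and L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM Journal on Optimization*, **11** (2000), 113–132.

[4] Y.F. Yang, D.H. Li and L. Qi, A feasible sequential linear equation method for inequality constrained optimization, *SIAM Journal on Optimization*, **13** (2003), 1222–1244.

[5] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM Journal on Optimization*, **9** (1999), 14–32.

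[6] L. Chen, Y. Wang and G. He, A feasible active set QP-free method for nonlinear programming, *SIAM Journal on Optimization*, **17** (2006), 401–429.

[7] J.J. Moré and D.C. Sorensen, Computing a trust region step, *SIAM Journal on Scientific and Statistical Computing*, **4** (1983), 553–572.

[8] J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation*, **28** (1974), 549–560.

[9] R.H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, *Mathematical Programming*, **32** (1985), 232–237.

[10] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, *Mathematical Programming*, **32** (1985), 224–231.

[11] Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313, 2026.
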